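# The Risk of Nonnegative Least Squares in Terms of the Design Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares estimator (LSE) over the cone generated by the columns of a design matrix, under Gaussian errors. Guntuboyina and Sen asked whether its accuracy can be derived from the design matrix alone, even when the columns are strongly correlated. We introduce a deterministic index, computable within a factor of four by a semidefinite program. For every matrix with $p$ columns and at every signal, the index gives the risk up to a factor $\log(ep)$ on either side. If the Gram matrix is totally positive, it gives the risk up to universal constants. This case includes isotonic, convex, higher order monotone and completely monotone regression with arbitrary design points, as well as Gaussian deconvolution. For these problems we also reverse the Meyer–Woodroofe inequality, find the order of the worst case risk, and prove a sharp oracle inequality that needs no restricted eigenvalue or separation condition.

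## 1. Introduction

Suppose that we observe
$$Y=\theta^*+\sigma Z,\qquad Z\sim N_n(0,I_n),$$
and that $\theta^*$ is believed to lie in a closed convex cone $\mathcal C\ne\{0\}$. The LSE is the Euclidean projection $\hat\theta=\Pi(Y)$ of $Y$ onto $\mathcal C$. Its risk is
$$R(\hat\theta,\theta^*):=\frac1n\,\mathbb E\|\hat\theta-\theta^*\|^2 .$$
Many shape restrictions have the form $\mathcal C=\{X\beta:\beta\ge0\}$ for a *design matrix* $X$ with columns, or *generators*, $x_1,\dots,x_p$. The LSE then solves a nonnegative least squares problem. We also allow the closed cone generated by an infinite family.

**Example 1.1 (Isotonic, convex and $r$-monotone regression).** Fix any $s_1<\dots<s_n$. The cone is generated by the polynomials of degree less than $r$ and the functions $(s-t)_+^{r-1}$, $t\in\mathbb R$, all evaluated at the $s_i$. Isotonic regression is the case $r=1$ and convex regression is the case $r=2$.

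**Example 1.2 (Completely monotone regression).** For $0\le s_1<\dots<s_n$, the generators are $(e^{-ts_i})_{i\le n}$, $t\ge0$.

**Example 1.3 (Deconvolution of a positive measure).** The generators are $(e^{-(s_i-t)^2/(2\tau^2)})_{i\le n}$, where $t$ ranges over any subset of $\mathbb R$.

**Example 1.4 (Additive models).** An additive model with $d$ monotone or convex components has at most $d(n+2)$ generators, whatever the configuration of the covariates.

In these examples neighbouring generators are almost parallel, so the usual conditions of high-dimensional regression fail. Risk bounds have instead been proved separately for each cone. Guntuboyina and Sen [13, Section 6] asked for a theory that uses only properties of the design matrix.

Our answer rests on the following definition. A *certificate* is a pair $(L,v)$, with $L$ a linear subspace of $\mathbb R^n$ and $v\in\mathbb R^n$, such that
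$$\operatorname{dist}(x,L)\le\langle v,x\rangle\qquad\text{for every generator }x. \tag{1}$$
The inequality then holds for all $x\in\mathcal C$. For $\theta\in\mathcal C$ put
$$\kappa(\theta):=\min\big\{\dim L+\|v\|^2+\langle v,\theta\rangle:\ (L,v)\text{ is a certificate}\big\}. \tag{2}$$
The minimum exists by compactness, and $1\le\kappa(\theta)\le n$. We show that $\sigma^2\kappa(\theta^*/\sigma)/n$ is the risk of the LSE up to logarithmic factors, and that the logarithms disappear for the following cones.

Call a family $(x_t)_{t\in\mathcal T}$, $\mathcal T\subset\mathbb R$, *totally positive* if every minor of its Gram matrix is nonnegative. That is, $\det[\langle x_{t_a},x_{t'_b}\rangle]_{a,b\le m}\ge0$ whenever $t_1<\dots<t_m$ and $t'_1<\dots<t'_m$. Call a cone *totally positive* if
$$\mathcal C=L_0+\overline{\operatorname{cone}}\{x_t:t\in\mathcal T\}, \tag{3}$$
where $L_0$ is a subspace and $(x_t)$ is a totally positive family orthogonal to $L_0$.

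If all minors of $X$ are nonnegative, its columns form a totally positive family, by the Cauchy–Binet formula. The kernels of Examples 1.1–1.3 have this property [14]. Projecting out the first generator preserves total positivity (see (14) below). In Example 1.1 the polynomials are spanned by $r$ generators with $t<s_1$, and these come first in the order. Hence the cones of Examples 1.1–1.3 are totally positive.

Section 2 treats arbitrary designs and Section 3 treats totally positive ones. Section 4 lists what remains open, and Appendix A contains the proofs. The letters $c,C$ and the symbol $\asymp$ always refer to universal positive constants.

### 1.1 Earlier work

Upper bounds for the cones of Example 1.1 appear in [24, 4, 1]. Chatterjee, Guntuboyina and Sen [4] also proved local minimax lower bounds in isotonic regression, for two families of signals and up to logarithms. Shang [21] recently found the order of the isotonic risk at every signal, and did the same for $\ell_q$ ellipsoids and $\ell_1$ balls.

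For a general convex set, the risk is governed by a localized Gaussian width [3], and its small noise limit by the statistical dimension of a tangent cone [19]. Both descriptions leave a Gaussian process to be analysed. For ellipses, this analysis leads to Kolmogorov widths [23].

For nonnegative least squares, Slawski and Hein [22] and Meinshausen [17] obtained upper bounds under a self-regularizing condition. It amounts to a certificate with $L=\{0\}$ and bounded $v$. Their fast rates also require a restricted eigenvalue or compatibility condition. Projecting out a subspace before bounding the noise is a device used for the Lasso in [5], and the easy upper bound in Theorem 2.1 combines these two ideas. To our knowledge, the converse bounds and the results for general totally positive cones are new.

## 2. Risk bounds for an arbitrary design matrix

For $\theta\in\mathcal C$ let $h_\theta:=\Pi(\theta+Z)-\theta$, and set
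$$\rho(\theta):=\mathbb E\|h_\theta\|^2,\qquad D(\theta):=\mathbb E\langle Z,h_\theta\rangle .$$
Then $R(\hat\theta,\theta^*)=\sigma^2\rho(\theta^*/\sigma)/n$ for $\theta^*\in\mathcal C$. The quantity $D$ is the number of degrees of freedom of the LSE. Meyer and Woodroofe [18] showed that $\rho\le D$. They also showed that, for a polyhedral cone, $D(\theta)$ is the expected dimension of the smallest face containing $\Pi(\theta+Z)$.

**Theorem 2.1.** *For every closed convex cone and every $\theta\in\mathcal C$,*
$$D(\theta)\ge c\,\kappa(\theta). \tag{4}$$
*If $\mathcal C$ has $p$ generators, then also*
$$D(\theta)\le C\log(ep)\,\kappa(\theta)\qquad\text{and}\qquad D(\theta)\le C\log(ep)\,\rho(\theta). \tag{5}$$
*Consequently, for every design matrix, every $\theta^*\in\mathcal C$ and every $\sigma>0$,*
$$\frac{c}{\log(ep)}\,\frac{\sigma^2\kappa(\theta^*/\sigma)}{n}\ \le\ R(\hat\theta,\theta^*)\ \le\ C\log(ep)\,\frac{\sigma^2\kappa(\theta^*/\sigma)}{n}.$$

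The main assertion is (4). Together with (5), it says that the LSE can be accurate only if a cheap certificate exists. The proof constructs one in which $v$ is a multiple of the bias of the LSE.

**Remark 2.1 (Computation).** In (1) and (2), replace $\dim L$ by $\operatorname{tr}A$ and $\operatorname{dist}(x_j,L)$ by $\|x_j-Ax_j\|$, where $0\preceq A\preceq I$. The result is a semidefinite program with value between $\kappa(\theta)/4$ and $\kappa(\theta)$. Indeed, orthogonal projections are allowed. Conversely, the span $L$ of the eigenvectors of $A$ with eigenvalue above $1/2$ satisfies
$$\dim L\le2\operatorname{tr}A,\qquad \operatorname{dist}(x,L)\le2\|x-Ax\|. \tag{6}$$

**Remark 2.2 (Fast rates).** Let $\kappa_0(\theta)$ be the minimum in (2) over certificates with $v\perp\theta$. By compactness, $\kappa(s\theta)\uparrow\kappa_0(\theta)$ as $s\to\infty$. Hence $\sup_\sigma nR(\hat\theta,\theta^*)/\sigma^2$ is within a factor $C\log(ep)$ of $\kappa_0(\theta^*)$. Up to this factor, a small value of $\kappa_0(\theta^*)$ is both necessary and sufficient for a parametric rate at all noise levels.

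**Remark 2.3 (The logarithm).** Take the generators $e_1\pm e_j$, $2\le j\le n$. The certificate $(\operatorname{span}e_1,e_1)$ gives $\kappa(0)\le2$, whereas $\rho(0)\ge c\log n$. So the logarithm in the upper bound cannot be removed in general.

We next compare the LSE with other estimators. Define the neighbourhood $\mathcal N(\theta):=\{\eta\in\mathcal C:\|\eta-\theta\|^2\le D(\theta)\}$ and the local minimax risk
$$\mathfrak M(\theta):=\inf_{\check\theta}\ \sup_{\eta\in\mathcal N(\theta)}\mathbb E\|\check\theta(\eta+Z)-\eta\|^2 .$$
The estimator $\check\theta$ may depend on $\theta$, so $\mathfrak M(\theta)\le D(\theta)$.

**Theorem 2.2.** *If $\mathcal C$ has $p$ generators, then for every $\theta\in\mathcal C$,*
$$\sup_{\eta\in\mathcal N(\theta)}\rho(\eta)\le3D(\theta)\le C\log(ep)\,\mathfrak M(\theta).$$

In Example 1.4, for instance, the LSE is locally minimax up to a factor $C\log(end)$, at every signal and for all covariates.

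## 3. Risk bounds for totally positive designs

**Theorem 3.1.** *Let $\mathcal C$ be totally positive. For every $\theta\in\mathcal C$,*
$$\rho(\theta)\asymp\kappa(\theta)\asymp D(\theta)\asymp\mathfrak M(\theta).$$
*Moreover, $\rho(s\theta)\le Cs^{2/3}\rho(\theta)$ for all $s\ge1$.*

The constants do not depend on $n$, the number of generators, the design points or the order $r$ in Example 1.1. The theorem reverses the inequality of Meyer and Woodroofe. In convex regression, for example, the risk always has the order of $\sigma^2/n$ times the expected number of affine pieces of the fit.

The last assertion says that averaging $m$ independent copies of $Y$ multiplies the risk by at most $Cm^{-2/3}$. The familiar isotonic exponent is thus the slowest possible, at every signal of every totally positive cone.

### 3.1 Worst case risk bound

Let $N$ be the largest number of nonzero generators $x_t$ in (3) whose pairwise correlations $\langle x_t,x_{t'}\rangle/(\|x_t\|\|x_{t'}\|)$ are all below $1/2$. In isotonic regression, $N\asymp\log n$.

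**Theorem 3.2.** *Let $\mathcal C$ be generated by a totally positive family of unit vectors $x_1,\dots,x_p$. Let $d_m:=\min_{\dim L\le m}\max_j\operatorname{dist}(x_j,L)$ be their Kolmogorov widths, and let $\Theta_V:=\{X\beta:\beta\ge0,\ \|\beta\|_1\le V\}$. For every $V\ge0$,*
$$\sup_{\theta\in\Theta_V}\rho(\theta)\ \asymp\ N+\min_{m\ge0}(m+Vd_m)\ \le\ C\big(N+N^{1/3}V^{2/3}\big).$$

One can also apply Theorem 3.1 directly by exhibiting a certificate.

**Example 3.3 (Completely monotone sequences).** Let $x_t=(t^i)_{0\le i<n}$ for $t\in[0,1]$, with $n\ge2$ and $\sigma=1$. Put $q=\lceil\log n\rceil$. Let $L$ consist of the sequences that are polynomials of degree less than $q$ on each block $2^l\le i<2^{l+1}$, $l\geq 0$.

The function $z\mapsto t^z$ is analytic and bounded by one on the right half-plane. By Cauchy's estimates, its Taylor polynomial at $3\cdot2^{l-1}$ has error at most $2\cdot3^{-q}\le2/n$ on the block. So $(L,2n^{-1/2}e_0)$ is a certificate, and
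$$R(\hat\theta,\theta^*)\le C\,\frac{\log^2n}{n}\qquad\text{whenever }\theta^*\in\mathcal C,\ \theta^*_0\le1 .$$
Section A.8 shows that no estimator has a smaller rate over this class. The exponent of the logarithm agrees with the entropy bounds of [10].

### 3.2 Adaptive risk bound

**Theorem 3.4.** *Let $\mathcal C$ be as in (3) and let $\theta^*\in\mathbb R^n$ be arbitrary. Let $\theta=\theta'+\theta''$, where $\theta'\in L_0$ and $\theta''$ is a nonnegative combination of $k\ge1$ generators. Then*
$$R(\hat\theta,\theta^*)\le\frac{\|\theta^*-\theta\|^2}{n}+\frac{C\sigma^2}{n}\left\{\dim L_0+N+k\log\Big(e+\frac{\|\theta''\|^2}{k\sigma^2}\Big)\right\}.$$

The leading constant is one, and the $k$ generators may be arbitrarily close together. The theorem therefore extends adaptation to piecewise constant or affine signals [4, 1] to sums of exponentials and to blurred spikes. That positivity can replace separation is known from super-resolution; see [6, 20] for exact recovery and [9] for stability.

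**Remark 3.1.** The term $\dim L_0+N$ is the order of $\rho(0)$; see Section A.7. The dependence on $\|\theta''\|/\sigma$ is also needed in general.

To see this, take $x_j=\sum_{i\le j}2^{-i}e_i$, for which $N=1$, and let $\theta=sx_n$. Put $y_j=2^j(x_n-x_j)$, and suppose that $m<n$ and $2^{m+1}\le s$. Then $\theta-\sum_{j\le m}\gamma_jy_j\in\mathcal C$ for all $\gamma\in[0,1]^m$. Also $\|y_j\|\ge1/2$ and $\|\sum\gamma_jy_j\|\le\|\gamma\|$. Choosing $\gamma_j=\frac14\mathbf 1\{\langle Z,y_j\rangle<0\}$ in (7) below and using Theorem 3.1 gives $\rho(\theta)\ge cm$. So the risk at a single generator can grow like $\log s$.

## 4. Some open problems

**Cones with many generators.** Multivariate isotonic regression has so many generators that $\log p$ is a power of $n$. Inequality (4) still holds there, but Theorem 2.1 does not give the rate. We also do not know the best power of $\log p$ in its lower bound on the risk.

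**Other losses and errors.** All results here concern squared error loss and Gaussian noise. It would be interesting to know whether a design matrix with nonnegative minors makes the LSE optimal at each coordinate, with a universal constant. This would yield $\ell_p$ risk bounds for Examples 1.1–1.3.

## Appendix A. Proofs

### A.1 Preliminaries

By scaling we take $\sigma=1$. Write $w(K):=\mathbb E\sup_{z\in K}\langle Z,z\rangle$, let $B(\eta,r)$ denote a closed Euclidean ball, and abbreviate $h=h_\theta$. Define
$$\Phi_\theta:=\sup_{\eta\in\mathcal C}\big\{2\langle Z,\eta-\theta\rangle-\|\eta-\theta\|^2\big\},\qquad G(\theta):=\mathbb E\Phi_\theta. \tag{7}$$
The supremum is attained at $\theta+h$, so $G=2D-\rho$. The projection satisfies
$$\langle h-Z,\eta\rangle\ge0\quad\text{for }\eta\in\mathcal C,\qquad\langle h-Z,\theta+h\rangle=0. \tag{8}$$
Hence the bias $b:=\mathbb Eh$ obeys $\|b\|^2\le\rho$ and $0\le\langle b,\theta\rangle=D-\rho$. We also have
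$$\rho\le D\le G\le2D,\qquad G\ge1/2. \tag{9}$$
For the last bound, take $\eta=\theta+\langle Z,u\rangle_+u$ in (7), with $u\in\mathcal C$ a unit vector.

As in [1], the inequality $\langle Y-\hat\theta,\theta-\hat\theta\rangle\le0$ can be rearranged to give, for all $\theta^*\in\mathbb R^n$ and $\theta\in\mathcal C$,
$$\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+\Phi_\theta. \tag{10}$$

Finally, let $P_S$ be the projection onto the span of $\{x_j:j\in S\}$. Since $\mathbb E\exp(\|P_SZ\|^2/4)\le2^{|S|/2}$,
$$\mathbb E\sum_{S}(\sqrt2p)^{-|S|}\exp(\|P_SZ\|^2/4)\le(1+1/p)^p\le e .$$
By Jensen's inequality, every random set $S\subset\{1,\dots,p\}$ therefore satisfies
$$\mathbb E\|P_SZ\|^2\le4+4\log(\sqrt2p)\,\mathbb E|S|. \tag{11}$$

### A.2 Proof of Theorem 2.1

We need a lemma on zonotopes. It uses a regularized form of Lewis's change of density [15]. It also uses Gordon's theorem [12]: if $U$ is a closed subset of the unit sphere and $w(U)<\sqrt{k/2}$, then the kernel of some $k\times n$ matrix is disjoint from $U$.

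**Lemma A.1.** *For $z_1,\dots,z_m\in\mathbb R^n$, let $K:=\sum_j[-z_j,z_j]$ and*
$$g:=1+\mathbb E\sup_{z\in K}\{2\langle Z,z\rangle-\|z\|^2\}.$$
*There is a matrix $0\preceq A\preceq I$ with $\operatorname{tr}A\le Cg$ and $\sum_j\|z_j-Az_j\|\le Cg$.*

*Proof.* We may assume that all $z_j$ are nonzero. The function
$$t\mapsto\log\det\Big(I+\sum_jt_jz_jz_j^\top\Big)+\sum_j\frac1{t_j}$$
on $(0,\infty)^m$ tends to infinity when some $t_j$ tends to $0$ or $\infty$, so it has a minimizer. At the minimizer put $Q=(I+\sum_jt_jz_jz_j^\top)^{-1/2}$ and $y_j=Qz_j$. Stationarity gives $t_j=1/\|y_j\|$, and therefore
$$\sum_j\frac{y_jy_j^\top}{\|y_j\|}=I-Q^2 .$$
Let $d:=\sum_j\|y_j\|=\operatorname{tr}(I-Q^2)$ and $A:=I-Q$. Then $\operatorname{tr}A\le d$ and $\sum_j\|z_j-Az_j\|=d$. It remains to prove that $d\le Cg$.

We have $w(QK)=\sqrt{2/\pi}\,d$. By the last display and the Cauchy–Schwarz inequality, $\sum_j|\langle u,y_j\rangle|\le\sqrt d$ for every unit vector $u$. Thus $QK\subset B(0,\sqrt d)$.

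Let $K_0:=K\cap B(0,\sqrt g)$. The definition of $g$ gives $w(K_0)\le g$. Apply Gordon's theorem with $k=\lceil3g\rceil$ to the set $\{z/\sqrt g:z\in K,\ \|z\|=\sqrt g\}$. As $K$ is convex and contains $0$, we obtain a $k\times n$ matrix $H$ with $K\cap\ker H\subset K_0$.

The set $HK$ is symmetric, convex and of dimension at most $k$. By the volume argument, there is $F\subset K$ with $|F|\le5^k$ and $HK\subset HF+\frac12HK$. So every $z\in K$ differs from a point of $F+\frac12K$ by an element of $\frac52K\cap\ker H$. In other words,
$$K\subset F+\tfrac12K+\tfrac52K_0 .$$
Apply $Q$ and take widths. As $Q$ is a contraction, the Sudakov–Fernique inequality gives $w(QK_0)\le w(K_0)$. Hence
$$w(QK)\le\sqrt{2dk\log5}+\tfrac12w(QK)+\tfrac52g .$$
Thus $d\le C(\sqrt{dg}+g)$, which implies $d\le Cg$. ∎

*Proof of (4).* Write $G=G(\theta)$. Let $z_1,\dots,z_m\in\mathcal C$, and let $K$ be their zonotope. By (8), every $z\in K$ satisfies
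$$2\langle Z,z\rangle-\|z\|^2\le2\langle Z-h,z\rangle+\|h\|^2\le2\sum_j\langle h-Z,z_j\rangle+\|h\|^2 .$$
If $\sum_j\langle b,z_j\rangle\le G$, then (9) shows that $g\le5G$ in Lemma A.1. By rescaling the $z_j$, we conclude that there is a universal $C_1$ such that every finite family in $\mathcal C$ satisfies
$$\min_{A\in\mathcal A}\sum_j\big(\|z_j-Az_j\|-C_1\langle b,z_j\rangle\big)\le0,\qquad\mathcal A:=\{0\preceq A\preceq I:\operatorname{tr}A\le C_1G\}.$$
(If $\sum_j\langle b,z_j\rangle=0$, let the scale tend to infinity.)

The same holds with any nonnegative weights on the summands. Each summand is convex in $A$, and $\mathcal A$ is convex and compact. By the minimax theorem, one $A\in\mathcal A$ makes all the summands nonpositive. By compactness, one $A\in\mathcal A$ satisfies $\|z-Az\|\le C_1\langle b,z\rangle$ for every $z\in\mathcal C$.

Now (6) gives a certificate $(L,2C_1b)$. Its cost is at most $2C_1G+4C_1^2\rho+2C_1(D-\rho)\le CD$. ∎

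*Proof of (5).* Let $(L,v)$ be an optimal certificate, let $P$ project onto $L$, and let $P^\perp=I-P$. Let $M$ be the maximum of $\langle Z,P^\perp x_j\rangle_+/\|P^\perp x_j\|$ over $j$, with $0/0=0$. Then $\mathbb EM^2\le C\log(ep)$. By (1), $\langle Z,P^\perp\eta\rangle\le M\langle v,\eta\rangle$ for $\eta\in\mathcal C$. Therefore
$$\langle Z,\eta-\theta\rangle\le\big(\|PZ\|+M\|v\|\big)\|\eta-\theta\|+M\langle v,\theta\rangle-\langle Z,P^\perp\theta\rangle .$$
Inserting this in (7) gives the first inequality:
$$D\le G\le2\dim L+2\|v\|^2\,\mathbb EM^2+2\langle v,\theta\rangle\,\mathbb EM\le C\log(ep)\,\kappa(\theta).$$

For the second, let $h'$ be an independent copy of $h$. A face of dimension $k$ lies in the span of $k$ generators. Hence $h-h'$ lies in the span of a random set $S$ of generators with $\mathbb E|S|\le2D$. By (11) and $D\ge1/4$,
$$D^2=\big(\mathbb E\langle Z,h-h'\rangle\big)^2\le\mathbb E\|P_SZ\|^2\ \mathbb E\|h-h'\|^2\le C\log(ep)\,D\rho .\qquad∎$$

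### A.3 Three lemmas on totally positive families

All families in this section are finite. We use Schoenberg's variation diminishing property [14, Chapter 5]: if all minors of $\Gamma$ are nonnegative, then $\Gamma\gamma$ has no more sign changes than $\gamma$, zero entries being ignored.

**Lemma A.2.** *Let $(u_j)$ be a totally positive family of unit vectors. Its index set splits into consecutive intervals $J_1,J_2,\dots$, called arcs, with the following properties.*

1. *$\langle u_j,u_l\rangle\ge1/2$ within an arc, and $0\le\langle u_j,u_l\rangle\le2^{1-|a-a'|}$ for $j\in J_a$, $l\in J_{a'}$. The first vectors of distinct arcs have inner product below $1/2$.*
2. *If at most one vector is chosen from each arc, their Gram matrix has operator norm at most $5$.*
3. *For $0<\delta\le1$, the vectors of an arc are covered by at most $3/\delta^2$ balls of radius $\delta$.*
4. *$M_a:=\max_{j\in J_a}\langle Z,u_j\rangle$ satisfies $\mathbb EM_a^4\le C$.*

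*Proof.* Write $r_{jl}=\langle u_j,u_l\rangle$. The minors of orders one and two give
$$0\le r_{il}\le r_{ij}r_{jl}\qquad(i\le j\le l). \tag{12}$$
Let $j_1$ be the first index, and let $j_{a+1}$ be the first $j>j_a$ with $r_{j_aj}<1/2$. The arc $J_a$ starts at $j_a$. Part 1 follows from (12). Part 2 follows because the row sums of the Gram matrix are at most $5$.

On $J_a$ put $\tau_j=-\log r_{j_aj}\in[0,\log2]$. By (12),
$$\|u_j-u_l\|^2\le-2\log r_{jl}\le2|\tau_j-\tau_l|. \tag{13}$$
This gives part 3. Comparison with Brownian motion, by (13) and the Sudakov–Fernique inequality, gives $0\le\mathbb EM_a\le C$. Gaussian concentration then gives part 4. ∎

The next lemma is a form of the classical device of doubling the nodes of a Chebyshev system.

**Lemma A.3.** *Let $(x_j)$ be totally positive and let $S$ be a set of indices. There is a set $T$ with $|T|\le2|S|$ such that $P_T^\perp x_j=0$ for $j\in S$ and the family $(P_T^\perp x_j)$ is totally positive.*

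*Proof.* Let $\Gamma$ be the Gram matrix. Suppose that $x_i\ne0$, and put $x_j'=P_{\{i\}}^\perp x_j$. For index sets $I,J$ of equal size that omit $i$, the Schur complement formula gives
$$\det[\langle x_j',x_l'\rangle]_{j\in I,\,l\in J}=(-1)^{|\{j\in I:j<i\}|+|\{l\in J:l<i\}|}\ \frac{\det\Gamma_{I\cup\{i\},J\cup\{i\}}}{\|x_i\|^2}. \tag{14}$$
So the family $(\operatorname{sign}(j-i)\,x'_j)$ is totally positive. If $x_j'=0$ for all $j>i$, then so is $(x_j')$.

Otherwise, repeat the operation at the first $i'>i$ with $x'_{i'}\ne0$. The two signs cancel for $j$ outside $[i,i']$, and the residuals vanish for $j$ inside. Hence $(P^\perp_{\{i,i'\}}x_j)$ is totally positive.

Apply this step in turn to each $i\in S$ whose current residual is nonzero. ∎

Given such a $T$, write $P=P_T$ and $\ell_j=\|P^\perp x_j\|$. For $\ell_j>0$ put $u_j=P^\perp x_j/\ell_j$, and form the arcs of $(u_j)$. Note that
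$$\langle u_l,x_j\rangle\ge0\ \text{ for all }j,l,\qquad\langle u_l,x_j\rangle\ge\ell_j/2\ \text{ if }j,l\text{ share an arc}. \tag{15}$$
For $v\in\mathbb R^n$, define the *price* of the arc $J_a$ by
$$\pi_a(v):=\min_{j\in J_a}\frac{\langle v,x_j\rangle}{\ell_j},$$
and let $j(a)$ be a minimizer. There may be far more arcs after the projection than before. The key point is that few of them can have comparable prices.

**Lemma A.4.** *For every $v\in\mathbb R^n$ and $t>0$,*
$$\#\{a:t\le\pi_a(v)<2t\}\le10|T|+5+20\|v\|^2/t^2 .$$

*Proof.* Among these arcs, discard those with $|\langle v,u_{j(a)}\rangle|>t/2$. By Lemma A.2(2), there are at most $20\|v\|^2/t^2$ of them. Since $\langle v,x_j\rangle=\langle Pv,x_j\rangle+\ell_j\langle v,u_j\rangle$, the remaining arcs satisfy
$$t/2\le\langle Pv,x_{j(a)}\rangle/\ell_{j(a)}\le5t/2 .$$
Keep every fifth remaining arc, starting with the first, and call their minimizers $i_1<\dots<i_m$. By Lemma A.2(1), each row of the Gram matrix of $u_{i_1},\dots,u_{i_m}$ has off-diagonal sum at most $4/31$. Put
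$$z:=Pv-3t\sum_{q\text{ odd}}u_{i_q}.$$
For odd $q$ we have $\langle z,x_{i_q}\rangle/\ell_{i_q}\le5t/2-3t<0$. For even $q$ this ratio is at least $t/2-12t/31>0$. So the sequence $(\langle z,x_j\rangle)_j$ has at least $m-1$ sign changes.

On the other hand, $z=\sum_j\gamma_jx_j$ with $\gamma_j\le0$ for $j\notin T$. Thus $\gamma$ has at most $2|T|$ sign changes. As $(\langle z,x_j\rangle)_j=\Gamma\gamma$, we get $m\le2|T|+1$. At most $5m$ arcs remained after the first step, and the lemma follows. ∎

### A.4 A sparse approximation lemma

The next lemma holds for any design. Its proof uses volume sampling [8] and two expectation formulas that can be found in [7].

**Lemma A.5.** *If $(L,v)$ is a certificate and $\theta=X\beta$ with $\beta\ge0$, then some $S$ satisfies*
$$|S|+\|P_S^\perp\theta\|^2\le\dim L+2\langle v,\theta\rangle .$$

*Proof.* Fix $\epsilon>0$. Put $q_j=\langle v,x_j\rangle+\epsilon$, $z_j=\sqrt{\beta_j/q_j}\,x_j$ and $W=\sum_jz_jz_j^\top$. Let $\Delta_S$ be the Gram determinant of $(z_j)_{j\in S}$, so that $\sum_St^{|S|}\Delta_S=\det(I+tW)$. Draw $S$ with probability proportional to $\Delta_S$. Differentiating at $t=1$ gives
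$$\mathbb E|S|=\operatorname{tr}W(I+W)^{-1}\le\dim L+\sum_j\operatorname{dist}^2(z_j,L)\le\dim L+\sum_j\beta_jq_j .$$
Adjoining $\theta$ to the vectors $z_j$ gives
$$\mathbb E\|P_S^\perp\theta\|^2=\frac{\det(I+W+\theta\theta^\top)}{\det(I+W)}-1=\theta^\top(I+W)^{-1}\theta\le\sum_j\beta_jq_j .$$
The last step uses $\theta=\sum_j\sqrt{\beta_jq_j}\,z_j$. Add the two bounds and let $\epsilon\downarrow0$. ∎

### A.5 Proof of Theorem 3.1, except for $\mathfrak M$

We first prove
$$G(\theta)\le C\kappa(\theta),\qquad G(s\theta)\le Cs^{2/3}\kappa(\theta)\quad(s\ge1). \tag{16}$$

*Step 1: reductions.* Every certificate for (3) has $L\supset L_0$ and $v\perp L_0$. It follows that both $G$ and $\kappa$ equal $\dim L_0$ plus their values for $\mathcal C\cap L_0^\perp$ at the projection of $\theta$ onto $L_0^\perp$. So we may take $L_0=\{0\}$.

For an infinite family, take increasing finite subfamilies whose cones have dense union in $\mathcal C$. On this union, their functions $G$ increase to that of $\mathcal C$, and their functions $\kappa$ are at most that of $\mathcal C$. Also, $G$ is continuous and $\kappa$ is upper semicontinuous. It therefore suffices to treat finite families.

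*Step 2: a better certificate.* Let $(L,v)$ be optimal, with cost $d=\kappa(\theta)\ge1$. Lemmas A.5 and A.3 give a set $T$ with totally positive residuals such that
$$|T|\le4d,\qquad\|P^\perp\theta\|^2\le2d .$$
Call an arc *cheap* if $\pi_a(v)<1/2$. For a cheap arc, (1) gives $\operatorname{dist}(u_{j(a)},P^\perp L)<1/2$. The projection of $u_{j(a)}$ onto $P^\perp L$ then has squared norm above $3/4$. By Lemma A.2(2), these squared norms sum to at most $5\dim L$. Hence there are at most $7d$ cheap arcs. Put
$$\bar v:=2v+2\sum_{a\text{ cheap}}u_{j(a)} .$$
The sum of the $u_{j(a)}$ has squared norm at most $35d$ and lies in the range of $P^\perp$. Together with (15), this gives
$$\|\bar v\|^2+\langle\bar v,\theta\rangle\le Cd,\qquad\langle\bar v,x_j\rangle\ge\ell_j\ \text{ for all }j .$$
From now on write $\pi_a=\pi_a(\bar v)\ge1$. By Lemma A.4, each interval $[2^i,2^{i+1})$, $i\ge0$, contains at most $Cd$ prices. Therefore
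$$\sum_a\pi_a^{-2}\le Cd. \tag{17}$$

*Step 3: the first bound in (16).* Let $\eta=X\gamma$ with $\gamma\ge0$, and put $m_a=\sum_{j\in J_a}\gamma_j\ell_j$. The definition of the prices and Lemma A.2(1) give
$$\sum_am_a\pi_a\le\langle\bar v,\eta\rangle,\qquad\sum_am_a^2\le2\|P^\perp\eta\|^2 .$$
Let $\Xi^2:=2\sum_a(M_a-\pi_a)_+^2$. Since $(M_a-\pi_a)_+^2\le M_a^4/\pi_a^2$, Lemma A.2(4) and (17) give $\mathbb E\Xi^2\le Cd$. Moreover,
$$\langle Z,P^\perp\eta\rangle\le\sum_am_aM_a\le\langle\bar v,\eta\rangle+\Xi\,\|P^\perp\eta\| .$$
It follows that
$$\langle Z,\eta-\theta\rangle\le\big(\|PZ\|+\|\bar v\|+\Xi\big)\|\eta-\theta\|+\langle\bar v,\theta\rangle+\Xi\,\|P^\perp\theta\|-\langle Z,P^\perp\theta\rangle .$$
Inserting this in (7) yields $G(\theta)\le Cd$.

*Step 4: the second bound in (16).* Put $\epsilon=s^{-1/3}$. For each arc with $\epsilon\pi_a<1$, take the cover of Lemma A.2(3) with $\delta=\epsilon\pi_a$. Let $L'$ be spanned by all the centres and by $\{x_j:j\in T\}$. By (17), $\dim L'\le Cd/\epsilon^2$. For every arc and every $j\in J_a$,
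$$\operatorname{dist}(x_j,L')\le\epsilon\pi_a\ell_j\le\epsilon\langle\bar v,x_j\rangle .$$
Generators with $\ell_j=0$ lie in $L'$. So $(L',\epsilon\bar v)$ is a certificate, and
$$\kappa(s\theta)\le Cd\,(\epsilon^{-2}+s\epsilon)\le Cs^{2/3}d .$$
Step 3, applied at $s\theta$, completes the proof of (16).

*Step 5: the lower bound on the risk.* Return to a general totally positive cone. By (4), (9) and (16), we have $G\asymp D\asymp\kappa$, and $G(s\theta)\le C_2s^{2/3}D(\theta)$ for a universal $C_2\ge1$. Using $\eta=s(\theta+h_\theta)$ in the definition of $\Phi_{s\theta}$ gives
$$G(s\theta)\ge2sD(\theta)-s^2\rho(\theta).$$
With $s=C_2^3$ we obtain $\rho(\theta)\ge D(\theta)/C_2^3$. Hence $\rho\asymp D$, and (16) gives $\rho(s\theta)\le Cs^{2/3}\rho(\theta)$. ∎

### A.6 Proof of Theorem 2.2 and the rest of Theorem 3.1

For $\eta\in\mathcal N(\theta)$, inequalities (9) and (10) give $\rho(\eta)\le D(\theta)+G(\theta)\le3D(\theta)$. It remains to bound $\mathfrak M(\theta)$ from below.

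Put $G=G(\theta)$ and $r^2=72G$. In the totally positive case let $\Theta=\mathcal C\cap B(\theta,r)$. In the setting of Theorem 2.2, let $\Theta$ consist of $\theta$ and those points of $\mathcal C\cap B(\theta,r)$ that lie in the span of at most $r^2$ generators.

In both cases Markov's inequality gives $\mathbb P(\theta+h\notin\Theta)\le(\rho+D)/r^2\le1/36$. The gradient of $\Phi_\theta$ in $Z$ is $2h$. So the Gaussian Poincaré inequality gives $\mathbb E\Phi_\theta^2\le G^2+4\rho\le9G^2$. By the Cauchy–Schwarz inequality,
$$2w(\Theta)\ge\mathbb E\big[\Phi_\theta\mathbf 1\{\theta+h\in\Theta\}\big]\ge G/2. \tag{18}$$

We claim that
$$w\big(\Theta\cap B(\eta,\epsilon r)\big)\le G/8\qquad\text{for all }\eta\in\Theta, \tag{19}$$
with $\epsilon^2=c/\log(ep)$ in the general case and $\epsilon=c$ in the totally positive case.

In the general case, regard $\theta$ as one more generator. A difference of two points of $\Theta$ then lies in the span of at most $2r^2$ generators. So (11) bounds the left side of (19) by $C\epsilon r^2\sqrt{\log(ep)}$.

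In the totally positive case, (7) bounds the left side by $\frac\epsilon2\{G(\eta/\epsilon)+r^2\}$. The optimal certificate at $\theta$ shows that $\kappa(\eta)\le\kappa(\theta)+r\sqrt{\kappa(\theta)}\le Cr^2$. By (16), the left side is at most $C\epsilon^{1/3}r^2$. This proves (19).

Let $\eta_1,\dots,\eta_m$ be a maximal $\epsilon r$-separated subset of $\Theta$. The supremum of $\langle Z,\eta-\theta\rangle$ over $\Theta\cap B(\eta_i,\epsilon r)$ is $r$-Lipschitz in $Z$. By Gaussian concentration, (18) and (19),
$$G/4\le G/8+r\sqrt{2\log m}.$$
Thus $\log m\ge cr^2$, and in particular $m\ge2$.

For a small universal $t>0$, the points $\theta+t(\eta_i-\theta)$ lie in $\mathcal N(\theta)$. The corresponding Gaussian laws have pairwise Kullback–Leibler divergences at most $2t^2r^2\le\frac12\log m$. Birgé's form of Fano's lemma [2], [16, Corollary 2.18] states that every test then errs with probability at least $1/(2e+1)$ under one of these laws. The points are $t\epsilon r$-separated, so $\mathfrak M(\theta)\ge c\epsilon^2r^2\ge c\epsilon^2D(\theta)$. ∎

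### A.7 Proofs of Theorems 3.2 and 3.4

By (10), Theorem 3.4 is a bound on $G(\theta)$. As in Step 1 of Section A.5, we may assume that $L_0=\{0\}$ and that the family is finite. Normalize the generators to unit length. By Lemma A.2(1), they form exactly $N$ arcs, whose first indices we denote by $j_a$. The vector $v_0:=2\sum_ax_{j_a}$ satisfies
$$1\le\langle v_0,x_j\rangle\le10\ \text{ for all }j,\qquad\|v_0\|^2\le20N. \tag{20}$$
Thus $\kappa(0)\le20N$. Conversely, by Lemma A.2(2), every certificate satisfies
$$N=\sum_a\|x_{j_a}\|^2\le5\dim L+\sum_a\langle v,x_{j_a}\rangle^2\le5\big(\dim L+\|v\|^2\big).$$
Hence $\kappa(0)\asymp N$.

*Proof of Theorem 3.2.* If $L$ attains $d_m\le1$, then $(L,d_mv_0)$ is a certificate. Its cost on $\Theta_V$ is at most $m+20N+10Vd_m$.

For the converse, apply the minimax theorem to the convex program of Remark 2.1 and the compact convex set $\Theta_V$. It gives a feasible pair $(A,v)$ with
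$$\operatorname{tr}A+V\max_j\langle v,x_j\rangle\le\sup_{\Theta_V}\kappa .$$
By (6), $\min_m(m+Vd_m)\le2\sup_{\Theta_V}\kappa$. Theorem 3.1 now gives the stated equivalence.

Finally, Lemma A.2(3) bounds $\min_m(m+Vd_m)$ by $3N/\delta^2+V\delta$ for every $\delta\le1$. Take $\delta=\min\{1,(N/V)^{1/3}\}$. ∎

*Proof of Theorem 3.4.* Let $\theta=X\beta$, where $\beta\ge0$ has at most $k$ nonzero entries. The generators have nonnegative inner products, so $\|\beta\|\le\|\theta\|$. By (20), $\langle v_0,\theta\rangle\le10\sqrt k\|\theta\|$.

Apply Lemma A.3 to the support of $\beta$, so that $|T|\le2k$ and $P^\perp\theta=0$. Form the arcs of the residuals. All prices $\pi_a(v_0)$ are at least one, because $\ell_j\le1$. Put $t=1+\|\theta\|/\sqrt k$, and let $m$ be the number of arcs with price below $t$. Lemma A.4 gives
$$m\le\sum_{0\le i\le\log_2t}\big(20k+5+400N4^{-i}\big)\le C\{k\log(et)+N\}.$$
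Let $v:=v_0/t+2\sum u_{j(a)}$, where the sum runs over these $m$ arcs. By (15), the span of $\{x_j:j\in T\}$ and $v$ form a certificate. Each $u_j$ is orthogonal to $\theta$, so its cost is at most $2k+40N+40m+10k$. The theorem follows from (16) and (10). ∎

### A.8 The lower bound in Example 3.3

Let $n$ be large. Put $\delta=40/\log n$ and $m=\lfloor(\log n)^2/320\rfloor$. For $1\le l\le m$ set $\alpha_l=\frac18\log n+l\delta$ and $t_l=\tanh\alpha_l$. Then $t_l\le1-n^{-1/2}$. So $\langle x_{t_l},x_{t_{l'}}\rangle$ is within $\sqrt n\,e^{-2\sqrt n}$ of
$$\frac1{1-t_lt_{l'}}=\cosh\alpha_l\,\cosh\alpha_{l'}\,\operatorname{sech}\big((l-l')\delta\big).$$

The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\xi/2)$. By Poisson summation, the symbol of the Toeplitz matrix $[\operatorname{sech}((l-l')\delta)]$ is at least $(\pi/\delta)\operatorname{sech}(\pi^2/(2\delta))\ge n^{-1/8}$. Also $\cosh\alpha_l\ge n^{1/8}/2$. Hence the Gram matrix of the $x_{t_l}$ has least eigenvalue at least $n^{1/8}/8$.

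The set $\{\sum_l\gamma_lx_{t_l}:0\le\gamma_l\le1/m\}$ lies in the class of Example 3.3. By the eigenvalue bound, it contains an $m$-dimensional ball of radius $\sqrt m$. The minimax squared error over such a ball is at least $cm$, so the minimax risk over the class is at least $c(\log n)^2/n$. ∎

## References

1. P. C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* 46, 2018.
2. L. Birgé. A new lower bound for multiple hypothesis testing. *IEEE Trans. Inform. Theory* 51, 2005.
3. Sourav Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.* 42, 2014.
4. Sabyasachi Chatterjee, A. Guntuboyina and B. Sen. On risk bounds in isotonic and other shape restricted regression problems. *Ann. Statist.* 43, 2015.
5. A. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23, 2017.
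6. Y. de Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.* 395, 2012.
7. M. Dereziński, R. Khanna and M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.
8. A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory Comput.* 2, 2006.
9. A. Eftekhari, J. Tanner, A. Thompson, B. Toader and H. Tyagi. Sparse non-negative super-resolution: simplified and stabilised. *Appl. Comput. Harmon. Anal.* 50, 2021.
10. F. Gao, W. V. Li and J. A. Wellner. How many Laplace transforms of probability measures are there? *Proc. Amer. Math. Soc.* 138, 2010.
11. E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press, 2016. (Gaussian comparison and concentration.)
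12. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.
13. A. Guntuboyina and B. Sen. Nonparametric shape-restricted regression. *Statist. Sci.* 33, 2018. arXiv:1709.05707.
14. S. Karlin. *Total Positivity, Vol. I.* Stanford University Press, 1968.
15. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.
16. P. Massart. *Concentration Inequalities and Model Selection.* Springer, 2007.
17. N. Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. *Electron. J. Stat.* 7, 2013.
18. M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 2000.
19. S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* 16, 2016.
20. G. Schiebinger, E. Robeva and B. Recht. Superresolution without separation. *Inf. Inference* 7, 2018.
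21. Z. Shang. On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959, 2026.
22. M. Slawski and M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electron. J. Stat.* 7, 2013.
23. Y. Wei, B. Fang and M. J. Wainwright. From Gauss to Kolmogorov: localized measures of complexity for ellipses. *Electron. J. Stat.* 14, 2020.
24. C.-H. Zhang. Risk bounds in isotonic regression. *Ann. Statist.* 30, 2002.
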